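# Sparse KKT Steps and Inertia With Small Componentwise Backward Error in Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

***Abstract*—We present a randomized algorithm that solves a sparse symmetric indefinite system of order $n$ and finds its inertia, each with componentwise relative backward error $\epsilon$. It uses floating-point numbers with $O(\log(n/\epsilon))$ significand bits and unrestricted exponents, and it succeeds with probability at least $1-\epsilon$. The matrix must be structurally nonsingular, but its conditioning and the magnitudes of its entries are arbitrary. After a symbolic analysis of a tree decomposition with bags of size at most $\omega$, the algorithm takes $O(n\omega^4\log^2 n)$ operations and stores $O(n\omega)$ numbers. The key result is that every such matrix is componentwise $\epsilon$-close to a symmetric matrix that a diagonal scaling makes polynomially well conditioned, and that this scaling can be computed within the same bounds. The precision needed for Newton steps and inertia tests with this backward error is therefore independent of barrier and regularization parameters. The constants are large, and the result is theoretical.**

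***Index Terms*—Backward error, embedded optimization, inertia, KKT systems, scaling, treewidth.**

## I. Motivation

Interior-point methods for nonconvex optimization repeatedly face a symmetric indefinite KKT system $Kx=b$. They need its solution, which is the Newton step, and the inertia of $K$, which shows whether the Hessian must be modified [2]. Embedded processors offer little memory and short words for these tasks. Chiang, Huang, and Zavala [1] use primal–dual regularization to replace a pivoted factorization by a Cholesky factorization of fixed structure. They note that the resulting system can become ill conditioned as the dual regularization is reduced, and they propose single precision as a direction for further work. Condensed methods for GPUs face a similar tradeoff [3]. This raises a basic question: must the precision grow with the ill-conditioning of the KKT matrix?

The answer depends on how errors are measured. A normwise backward error allows every entry of $K$ to change in proportion to the largest one. With large barrier terms or mixed physical units, this can erase a constraint or reverse a curvature. A *componentwise* backward error allows only perturbations with $|E_{ij}|\le\epsilon|K_{ij}|$ [4]. It preserves zeros and does not depend on the units.

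Componentwise guarantees have been limited to special situations. Skeel showed that the ideal row scaling depends on the unknown solution [5]. He also showed that iterative refinement gives a small componentwise error when the system is neither too ill conditioned nor too badly scaled [6]. For inertia, Demmel and Gragg obtain a componentwise guarantee when the graph of the matrix has no cycles [7]. Analyses of interior-point systems exploit their particular structure near a regular solution [3], [8].

Other methods control sparsity without giving such a guarantee. These include factorizations with bounded fill [9], [10] and scalings based on weighted matchings [11]. Algorithms based on tree decompositions factor the matrix efficiently in exact arithmetic [12], [13]. The length of exact numbers, however, grows with both $n$ and the range of the entries.

In this work, we prove that $O(\log(n/\epsilon))$ significand bits suffice for both the step and the inertia, with componentwise backward error $\epsilon$ and probability at least $1-\epsilon$. We exclude overflow and underflow, as is customary. We assume only that $K$ is structurally nonsingular, without which every componentwise perturbation is singular. For bounded treewidth, the work after symbolic analysis is $O(n\log^2 n)$ and the storage is $O(n)$. We are not aware of an earlier guarantee of this kind, even for general band matrices.

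Our argument builds on several earlier ideas. Bauer [14] and Rump [15] related optimal scaling to componentwise conditioning and to the distance to singularity. Cheung and Cucker [16] bounded componentwise condition numbers under random perturbations, and Lemma III.3 is a variant of their argument. Extracting solution entries in decreasing order with a normwise solver was used for diagonally dominant M-matrices in [17]. Searching an elimination tree for large entries appears in [18].

The new difficulty is circular: an accurate solution requires a good scaling, and a good scaling requires an accurate solution. We resolve it by adding one index at a time and alternating between the two tasks. We also prove a perturbation bound that respects symmetry, which is needed for the inertia.

Section II states the algorithm, and Section III proves the main result, Theorem III.1. Section IV gives consequences for optimization. Section V lists open questions.

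## II. Algorithmic Development

### A. Basic Notation and Preliminary Results

Let $K\in\mathbb R^{n\times n}$ be symmetric with $n\ge2$, let $b\in\mathbb R^n$, and let $\epsilon\in(0,1/2]$. Absolute values and inequalities are understood entrywise. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm, and $A[V]$ for a principal submatrix. All constants in $O(\cdot)$ are absolute.

We assume that $K$ is *structurally nonsingular*: there is a permutation $\pi$ with $K_{i\pi(i)}\ne0$ for all $i$. Every nonsingular matrix has this property.

We are also given a *tree decomposition* with bags of size at most $\omega\le n$. This is a tree of index sets (bags) in which the bags containing any one index form a nonempty subtree, and each pair $i,j$ with $K_{ij}\neq0$ shares a bag. For a band matrix, one can take $\omega$ to be the half-bandwidth plus one.

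For a sufficiently large absolute constant $C$, define

$$\epsilon_1:=\frac{\epsilon}{16},\quad \kappa_1:=\frac{Cn^6}{\epsilon\epsilon_1},\quad \epsilon_2:=\frac1{8\kappa_1},\quad \kappa:=\frac{Cn^6}{\epsilon\epsilon_2},\quad \Lambda:=30\kappa^2. \tag{1}$$

Let $\Gamma$ be a power of two in $[\Lambda^2,2\Lambda^2]$, and let $\eta:=\Gamma^{-5}$. We count arithmetic operations, square roots, and comparisons in binary floating-point arithmetic without overflow or underflow. The unit roundoff satisfies $u\le\Gamma^{-C'}$ for a sufficiently large absolute constant $C'$. Since $\Gamma=(n/\epsilon)^{O(1)}$, this requires $O(\log(n/\epsilon))$ significand bits.

We perturb the data in two stages.

1. Set $\tilde K_{ij}:=t_{ij}K_{ij}$. The factors $t_{ij}=t_{ji}$ are independent for $i\le j$ and uniform on $[1-\epsilon_1,1+\epsilon_1]$.
2. Obtain $\hat K$, $\hat b$, and $w$ by multiplying each entry of $\tilde K$, $b$, and $\mathbf 1$ by its own independent factor, uniform on $[1-\epsilon_2,1+\epsilon_2]$.

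Thus $\tilde K$ is symmetric, while $\hat K$ need not be. The algorithm draws only the leading bits of the factors, so it knows these data with relative error $O(u)$.

Define $A_{ij}:=\hat K_{i\pi(j)}$, so that $A$ has no zero on its diagonal. Replacing each bag $X$ by $X\cup\pi^{-1}(X)$ gives a tree decomposition for $|A|+|A|^T$ with bags of size at most $2\omega$. The subtree property is preserved because $j$ and $\pi(j)$ share a bag. Adjacency below refers to the graph of $|A|+|A|^T$.

*Lemma II.1:* The indices can be partitioned into sets $P_t$, one for each node of a binary tree with $O(n/\omega)$ nodes and depth $O(\log n)$, with the following properties. Let $V_t$ be the union of these sets over the subtree of $t$, and let $N_t$ be the neighbors of $V_t$ outside $V_t$. Then $|P_t|+|N_t|=O(\omega)$, and $N_s\subseteq P_t\cup N_t$ for each child $s$ of $t$.

*Proof:* For every index set $Y$, some bag separates the remaining indices into two nonadjacent parts, each containing at most $2|Y|/3$ elements of $Y$ [19]. Start with all indices at the root. If $|V_t|\le9\omega$, make $t$ a leaf. Otherwise, use $Y=V_t$ at even depth and $Y=N_t$ at odd depth. Intersect $V_t$ with the bag to obtain $P_t$, and with the two parts to obtain the children.

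The depth is $O(\log n)$, and the stated inclusion holds by construction. The boundary size is at most $|N_t|+2\omega$ after an even split and at most $2|N_t|/3+2\omega$ after an odd split. Hence it never exceeds $12\omega$. Each even split produces two disjoint sets of size at least $\omega$, so there are at most $n/\omega$ such splits. Every node other than the root is a child or grandchild of one of them. ■

The *symbolic analysis* consists of finding $\pi$ and this tree. It takes polynomial time and uses only the positions of the nonzeros. We exclude it from the operation count.

For a nonsingular matrix $M$, we call a vector $d\ge0$ *$\lambda$-admissible* if

$$|M^{-1}|\,|M|\,d\le\lambda d. \tag{2}$$

These vectors form a convex cone. If $d>0$, scaling the columns by $d$ and normalizing the absolute row sums gives a matrix whose inverse has $\infty$-norm at most $\lambda$. Admissibility is unaffected by row scaling. It is also preserved by column scaling when $d$ is transformed like the unknowns.

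### B. Scaling and Solution Algorithm

The main subroutine, the *level solve* (LS), finds the entries of $M^{-1}a$ in decreasing order of magnitude. It keeps a level $\tau$, a set $U$ of unresolved indices, and values $\hat x_j$ for $j\notin U$, with $\hat x_j=0$ on $U$. Define

$$f:=|a|+|M||\hat x|,\qquad r:=f+\tau\mathbf 1,\qquad d_j:=\begin{cases}\tau,&j\in U,\\ |\hat x_j|,&j\notin U,\end{cases} \tag{3}$$

and the scaled system

$$B_{ij}:=M_{ij}d_j/r_i,\qquad c_i:=a_i/r_i. \tag{4}$$

Row $i$ is *waiting* if $f_i<\Gamma^{-4}\tau$, *settled* if $f_i>\Gamma^5\tau$, and *live* otherwise. LS stores an approximation $(\hat B,\hat c)$ of (4) and rewrites only the live rows.

**Level Solve**

1. **Given** $M=A[V]$, a vector $a$, and a positive vector $d^0$. Return zero if $a=0$. Scale the columns by $d^0$, and scale the equations so that $|M|\mathbf 1=\mathbf 1$.
2. **Initialize.** Set $U\leftarrow V$, $\hat x\leftarrow0$, $\tau\leftarrow\Gamma^4\|a\|_\infty$, and $(\hat B,\hat c)\leftarrow(M,0)$.
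3. **Skip Empty Levels.** If some row is live, go to Step 4. Otherwise, let $\phi$ be the largest $f_i$ among waiting rows, or zero if there are none. If $\phi=0$, undo the column scaling and return $\hat x$. If $\phi>0$, set $\tau\leftarrow\Gamma^4\phi$.
4. **Rewrite** each live row of $(\hat B,\hat c)$ using (4).
5. **Query.** Compute approximations $\hat y_j$ of the large entries of $\hat B^{-1}\hat c$ on $U$, as in Lemma III.4.
6. **Accept.** For each returned $j\in U$ with $|\hat y_j|\ge\Gamma^{-1}$, set $\hat x_j\leftarrow\tau\hat y_j$, remove $j$ from $U$, and update $f$.
7. **Next Level.** Set $\tau\leftarrow\tau/\Gamma$ and go to Step 3.

We call one pass through Steps 4–7 a *round*. The full algorithm is as follows.

**Componentwise KKT Algorithm**

1. **Perturb** the data and form $A$.
2. **Build the Scaling.** Visit the tree nodes $t$, children first. Set $V\leftarrow V_t\setminus P_t$, and let $d$ be the concatenation of the vectors from the children. For each $j\in P_t$ in a fixed order, set $V':=V\cup\{j\}$ and write
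$$A[V']=\begin{bmatrix}M&a\\h^T&\alpha\end{bmatrix},\qquad M=A[V]. \tag{5}$$
   - a) Compute $\hat g\leftarrow\mathrm{LS}(M,a,d)$ and $\theta\leftarrow|\alpha|/(|\alpha|+|h|^Td)$.
   - b) Set $d'\leftarrow(|\hat g|+\theta d,\ 1)$. If $V$ is empty, this means $d'=1$.
   - c) Set $d\leftarrow|\mathrm{LS}(A[V'],w_{V'},d')|$ and $V\leftarrow V'$.
3. **Compute the Step.** Set $\hat x\leftarrow\mathrm{LS}(A,\hat b,d)$. Return $\hat x$ and $d$ to the column order of $K$.
4. **Symmetrize the Scaling.** Set $s_i\leftarrow\big(d_i/(|\hat K|d)_i\big)^{1/2}$ and $S\leftarrow\operatorname{diag}(s)$.
5. **Count.** Eliminate $S\tilde KS+\mathrm i\eta I$ without pivoting, in an order given by the tree decomposition, to obtain pivots $p_1,\dots,p_n$. Let $\nu$ be the number of sign changes in $\operatorname{Re}(p_1\cdots p_k)$, $k=0,\dots,n$, omitting zeros.

*Remark:* Apart from the query and the final count, these formulas use only products, quotients, square roots, and sums of nonnegative numbers. They are evaluated with relative error $O(nu)$. Such errors affect only absolute constants below, and we do not display them. Lemmas III.4 and III.8 treat the remaining rounding errors.

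## III. Proof of the Componentwise Guarantee

We first establish two properties of the perturbed data. We then show that LS turns an admissible vector into an accurate solution. Finally, we show that accurate solutions supply the next admissible vector and, at the root, the inertia.

### A. Perturbed Data

Consider $\ell$ independent variables, each uniform on an interval of length $2\delta$. Call a nonzero polynomial *$\rho$-regular* at the sampled point if it cannot be made zero by changing one variable by a complex amount of modulus less than $\rho$.

*Lemma III.1:* Let $p$ and $q$ have degree at most two in each variable.

1. If $p\not\equiv0$, then $p$ is $\rho$-regular with probability at least $1-2\ell\rho/\delta$.
2. Suppose that $q$ is $\rho$-regular and that $p$ is $\rho$-regular or identically zero. Shift one variable by $\rho z$. Then the coefficient of $z^k$ in the Taylor series of $p/q$ has modulus at most $9\cdot2^k|p/q|$.

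*Proof:* Fix all variables but one. Almost surely, the restriction of $p$ is nonzero and has at most two roots. Each root excludes an interval of length at most $2\rho$, and a union bound gives the first claim.

For $|z|\le1/2$, the modulus of each linear factor of $p$ or $q$ changes by a ratio in $[1/2,3/2]$. Thus $|p/q|$ grows by a factor of at most nine. Cauchy's estimate gives the second claim. ■

A symmetric perturbation changes two entries together, and their effects on the inverse can cancel. The next lemma controls this cancellation through the diagonal of the inverse.

*Lemma III.2:* With probability at least $1-\epsilon/2$, the inverse $G:=\tilde K^{-1}$ exists and

$$H|\tilde K|H\le\kappa_1H,\qquad\text{where }H:=|G|+\gamma\gamma^T,\quad\gamma_k:=|G_{kk}|^{1/2}. \tag{6}$$

*Proof:* The polynomial $\det\tilde K$ is not identically zero. To see this, keep the fixed points of $\pi$, alternate edges of its even cycles, and all edges of its longer odd cycles. Set every other factor to zero. The resulting blocks are nonsingular, since the determinant of an odd cycle is twice the product of its edge entries.

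Let $\rho_1:=\epsilon\epsilon_1/(32n^4)$. By Lemma III.1, with the stated probability, the determinant and all cofactors that are not identically zero are $\rho_1$-regular. We write $\lesssim$ for an inequality up to an absolute constant.

Fix $i\ne j$, and put $\beta:=\rho_1K_{ij}$. Shifting $t_{ij}$ by $\rho_1z$ multiplies the determinant by

$$(1+z\beta G_{ij})^2-z^2\beta^2G_{ii}G_{jj}.$$

This has no zero in $|z|<1$, so $|\beta(G_{ij}\pm\sqrt{G_{ii}G_{jj}})|\le1$. Therefore

$$|\beta G_{ij}|\le1,\qquad|\beta|\gamma_i\gamma_j\le1. \tag{7}$$

The first Taylor coefficients of $G_{kl}$ and $G_{kk}$ give

$$|\beta G_{ki}G_{jl}+\beta G_{kj}G_{il}|\lesssim|G_{kl}|,\qquad|\beta G_{ki}G_{kj}|\lesssim\gamma_k^2. \tag{8}$$

By the second inequality, the product of the two summands in the first has modulus $\lesssim\gamma_k^2\gamma_l^2$. Any two numbers satisfy

$$\max(|X|,|Y|)\le|X+Y|+|XY|^{1/2}. \tag{9}$$

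It follows that

$$|\beta G_{ki}G_{jl}|\lesssim H_{kl}. \tag{10}$$

The second Taylor coefficient of $G_{kk}$ is

$$\beta^2G_{ki}^2G_{jj}+\beta^2G_{kj}^2G_{ii}+2\beta^2G_{ki}G_{kj}G_{ij},$$

and its modulus is $\lesssim\gamma_k^2$. By (7) and (8), the last term has modulus $\lesssim\gamma_k^2$, and the product of the first two has modulus $\lesssim\gamma_k^4$. Applying (9) again and taking square roots gives

$$|\beta G_{ki}|\gamma_j\lesssim\gamma_k. \tag{11}$$

For $i=j$, the determinant is multiplied by $1+z\beta G_{ii}$, which gives (7). The first Taylor coefficient gives (10) directly. Inequality (11) follows from $(|\beta G_{ki}|\gamma_i)^2=|\beta G_{ki}^2||\beta G_{ii}|$.

Expanding $H_{ki}|\beta|H_{jl}$ and using (7), (10), and (11) shows that it is $\lesssim H_{kl}$. Summing over $i,j$ proves (6). ■

*Lemma III.3:* With probability at least $1-\epsilon/2$, all of the following hold.

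1. Every system passed to LS is nonsingular, and its exact solution $x$ has $|x|$ $\kappa$-admissible.
2. The exact solutions in Step 2c have no zero entry.
3. In every instance of (5), the quantities $g:=M^{-1}a$ and $\sigma:=\alpha-h^Tg$ satisfy
$$|\alpha|+|h|^T|g|\le\kappa|\sigma|. \tag{12}$$

*Proof:* Condition on $\tilde K$. The index sets of the systems are fixed by the symbolic analysis. By Cramer's rule, their solution entries and the numbers $\sigma$ are ratios formed from at most $4n^2$ polynomials. These are affine in each of at most $2n^2$ second-stage factors.

The denominators are not identically zero because the diagonal of $A$ has no zero. The same holds for the numerator of entry $l$ in Step 2c, which contains the monomial $w_l\prod_{j\in V'\setminus\{l\}}A_{jj}$.

Let $\rho_2:=\epsilon\epsilon_2/(32n^4)$. With the stated probability, all the nonzero polynomials are $\rho_2$-regular. This gives nonsingularity and the second claim. Differentiating $x_l$ with respect to the factor of $M_{ij}$ gives

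$$|(M^{-1})_{li}M_{ij}x_j|\le36|x_l|/\rho_2.$$

Summing over $i,j$ proves admissibility. Differentiating $\sigma$ with respect to the factors in the last row of (5) proves (12) in the same way. ■

From now on, we assume the conclusions of Lemmas III.2 and III.3. The rest of the analysis is deterministic.

### B. Step Computation

Consider a call to LS at a node whose subtree has $q$ nodes. We intersect all index sets with $V$, so $|V|=O(q\omega)$. The query is implemented by regularized elimination on this fixed subtree.

*Lemma III.4:* Suppose that $\hat B$ has its nonzeros within the pattern of $A[V]$ and that $\|\hat B\|_\infty,\|\hat c\|_\infty\le2$. There is a data structure of size $O(q\omega^2)$ with the following properties.

1. Initialization, $O(1)$ rewrites of each row, and all deletions from $U$ cost $O(q\omega^4\log n)$ operations in total.
2. Suppose that $\|\hat B^{-1}\|_\infty\le\Gamma$, and let $y^\circ:=\hat B^{-1}\hat c$. A query returns entries of $y^\circ$ with absolute error at most $\Gamma^{-4}$, including every $j\in U$ with $|y_j^\circ|\ge\Gamma^{-1}$. It costs $O((k+1)\omega^3\log n)$, where $k$ counts the indices $j\in U$ with $|y_j^\circ|\ge\Gamma^{-3/2}$.

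*Proof:* We work with

$$R\begin{pmatrix}z\\y\end{pmatrix}=\begin{pmatrix}\hat c\\0\end{pmatrix},\qquad R:=\begin{bmatrix}\eta I&\hat B\\-\hat B^T&\eta I\end{bmatrix}. \tag{13}$$

Here $y^\circ-y=\eta^2(\hat B^T\hat B+\eta^2I)^{-1}y^\circ$. At a query, therefore, $\|y^\circ-y\|\le2n^{3/2}\Gamma^{-7}\le\Gamma^{-5}$.

*Stored quantities.* Associate $v_j:=(z_j,y_j)$ with index $j$, and eliminate the blocks $v_{P_t}$, children first. Node $t$ assembles the entries of (13) first needed there and the Schur complement contributions of its children. It stores three arrays:

- the affine map from $v_{N_t}$ to $v_{P_t}$;
- its Schur complement contribution on $N_t$, including the right-hand side;
- the quadratic form $Q_t$ in $(v_{N_t},1)$ whose value is $\sum_{j\in U\cap V_t}y_j^2$.

These are computed from local data and the arrays of the children in $O(\omega^3)$ operations. We use Householder QR for the local solves.

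*Updates.* After a change to row $i$, recompute the nodes with $i\in P_t\cup N_t$ and their ancestors. The former nodes form a connected subtree, say with $k_i$ nodes, so $k_i+O(\log n)$ nodes are recomputed. A deletion from $U$ affects one path to the root. Since $\sum_ik_i=O(q\omega)$, the first claim follows.

*Queries.* Back-substitute from the root, and enter a child only if its quadratic form evaluates to at least $\Gamma^{-2}/2$. This reaches every $j\in U$ with $|y_j^\circ|\ge\Gamma^{-1}$. Each entered subtree contains some $j\in U$ with $|y_j^\circ|\ge\Gamma^{-1}/(2\sqrt n)\ge\Gamma^{-3/2}$. This gives the stated cost.

*Rounding.* The symmetric part of $R$ is $\eta I$, a setting in which elimination needs no pivoting [20]. After any perturbation of norm at most $\eta/2$, every principal submatrix has an inverse of norm at most $2/\eta$. Consequently, all Schur complements, inverse pivot blocks, and maps from $(v_{N_t},1)$ to $v_{V_t}$ have norm $\Gamma^{O(1)}$. The exponent does not depend on the depth.

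The residual of a local solve and the error in its Schur complement then have norm $u\Gamma^{O(1)}$ [21]. Both can be written as additive perturbations of the data assembled at that node. By induction from the leaves, the stored maps are exact for a perturbation of (13) of total norm $qu\Gamma^{O(1)}\le\eta/2$. Errors do not accumulate over time, because each affected node is recomputed from its current inputs.

A back-substitution error reaches the descendants through one of the bounded maps above. An error in a quadratic form reaches an ancestor by congruence with such a map. Summing over nodes, all returned entries and tested values have error $u\Gamma^{O(1)}$. This is below $\Gamma^{-5}$ when $C'$ is large enough. ■

*Lemma III.5:* Let $x=M^{-1}a$. Suppose that $d^0>0$ and $|x|$ are $\Lambda$-admissible. Then LS takes $O(q\omega^4\log n)$ operations and returns $\hat x$ with $|\hat x-x|\le\Gamma^{-1}|x|$.

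*Proof:* After Step 1, we have $|M|\mathbf 1=\mathbf 1$, and both $\mathbf 1$ and $|x|$ are $\Lambda$-admissible. We prove that the following invariant holds at Step 3:

$$\begin{aligned}&|x_j|\le2\tau&&\text{for }j\in U,\\&|\hat x_j|\ge\tau,\quad|\hat x_j-x_j|\le\Gamma^{-1}|x_j|&&\text{for }j\notin U.\end{aligned} \tag{14}$$

It holds initially because $\|x\|_\infty\le\Lambda\|a\|_\infty$.

*The scaled system is well conditioned.* By (3) and (14),

$$|x|\le2d,\qquad\tau\mathbf 1\le d\le2(|x|+\tau\mathbf 1).$$

Since $|x|+\tau\mathbf 1$ is $\Lambda$-admissible and at most $3d$, the vector $d$ is $6\Lambda$-admissible. Using $|a|\le|M||x|$, we also have $|M|d\le r\le4|M|d$. The solution of $By=c$ is $y_j=x_j/d_j$. Hence

$$\|B\|_\infty,\|c\|_\infty\le1,\qquad\|B^{-1}\|_\infty\le24\Lambda,\qquad\|y\|_\infty\le2. \tag{15}$$

*Empty levels can be skipped.* Suppose that no row is live. Let $y^U$ agree with $y$ on $U$ and vanish elsewhere. For a waiting row,

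$$|(By^U)_i|=\Big|c_i-\sum_{j\notin U}B_{ij}y_j\Big|\le2f_i/r_i\le2\Gamma^{-4}.$$

For a settled row, $|(By^U)_i|\le2\tau/r_i\le2\Gamma^{-5}$. By (15), $|x_j|\le\tau/\Gamma$ on $U$. Thus (14) survives a reduction of $\tau$ by any factor up to $\Gamma$.

No row becomes live while $\tau>\Gamma^4\phi$, so repeating this argument justifies the jump in Step 3. If $\phi=0$, it can be repeated indefinitely. Then $x_j=0$ on $U$, and the output is correct.

*The stored system is accurate.* We claim that after Step 4, each row of $(\hat B,\hat c)$ is within $O(\Gamma^{-4})$ of the corresponding row of $(B,c)$ in the 1-norm. Live rows have just been rewritten.

The ratio $f_i/\tau$ never decreases, so a waiting row still holds its initial value, row $i$ of $(M,0)$. Its entries on $U$ differ from the correct ones by at most $1-\tau/r_i\le f_i/\tau$ in total. Its remaining stored entries have total modulus at most $f_i/\tau$, because $|\hat x_j|\ge\tau$. The same bound holds for the remaining correct entries, including $c_i$. The row error is therefore at most $3\Gamma^{-4}$.

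Now consider a settled row. From any level $\tau_0$ onward, all newly accepted values have modulus at most $3\tau_0$, so $f_i$ grows by at most $3\tau_0$. In particular, a row cannot pass from waiting to settled without being live in some round.

Let $\tau_0$ and $f_i^0$ be the values when the row was last rewritten. It was settled at level $\tau_0/\Gamma$, so $f_i^0+3\tau_0>\Gamma^4\tau_0$. Since that rewrite, $r_i$ has changed by a relative amount $O(\Gamma^{-4})$. The columns that were unresolved then have $d_j\le3\tau_0$ throughout, so they contribute $O(\Gamma^{-4})$ to both versions of the row. The other $d_j$ are unchanged. This proves the claim.

*A round preserves the invariant.* The claim and (15) give $\|\hat B^{-1}\|_\infty\le\Gamma$ and $\|y^\circ-y\|_\infty=O(\Lambda\Gamma^{-4})$. By Lemma III.4, each returned value satisfies $|\hat y_j-y_j|\le\Gamma^{-3}$. Accepted values thus have relative error $O(\Gamma^{-2})$ and modulus at least $\tau/\Gamma$. Every index left in $U$ has $|x_j|\le2\tau/\Gamma$. This is (14) at the next level.

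*Cost.* Each round multiplies $f_i/\tau$ by at least $\Gamma$, so each row is live in at most ten rounds. Every round has a live row, so there are at most $10|V|$ rounds.

An index counted by $k$ in a query at level $\tau$ has $|x_j|>2\tau\Gamma^{-2}$. By (14), it is no longer in $U$ two rounds later. The sum of $k+1$ over all queries is therefore $O(|V|)$.

We keep the waiting rows in a heap ordered by $f_i$ and the live rows in a list. Maintaining them costs $O(q\omega^2\log n)$, since each nonzero causes at most one update of $f$. Lemma III.4 now gives the total. ■

### C. Scaling and Inertia

We next show that LS always receives an admissible vector. Adding an index can square the admissibility constant, but the second solve restores it. This prevents any accumulation over the $n$ additions.

*Lemma III.6:* Throughout Step 2 of the main algorithm, $d$ is positive and $2\kappa$-admissible for $A[V]$. Each $d'$ is positive and $\Lambda$-admissible for $A[V']$.

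*Proof:* We use induction. The index sets of two siblings are nonadjacent, so concatenation preserves admissibility. Consider (5), and let $v:=|g|+\theta d$. By Lemma III.3, $v$ is $2\kappa$-admissible for $M$. Using $|a|\le|M||g|$, the bound $\theta|h|^Td\le|\alpha|$, and (12), we obtain

$$|M^{-1}|(|M|v+|a|)\le4\kappa v,\qquad|h|^Tv+|\alpha|\le2\kappa|\sigma|. \tag{16}$$

The inverse of $M':=A[V']$ is

$$(M')^{-1}=\begin{bmatrix}M^{-1}&0\\0&0\end{bmatrix}+\frac1\sigma\begin{pmatrix}-g\\1\end{pmatrix}\begin{pmatrix}-h^TM^{-1}&1\end{pmatrix}.$$

Combining this formula with (16) gives

$$|(M')^{-1}||M'|\begin{pmatrix}v\\1\end{pmatrix}\le4\kappa\begin{pmatrix}v\\0\end{pmatrix}+(8\kappa^2+2\kappa)\begin{pmatrix}|g|\\1\end{pmatrix}\le14\kappa^2\begin{pmatrix}v\\1\end{pmatrix}.$$

By Lemma III.5, $d'$ agrees with $(v,1)$ up to relative error $O(\Gamma^{-1})$. It is therefore positive and $\Lambda$-admissible, so Lemma III.5 also applies in Step 2c. By Lemma III.3, the modulus of the exact solution there is positive and $\kappa$-admissible. Its computed approximation is positive and $2\kappa$-admissible. ■

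*Lemma III.7:* The matrix $T:=S\tilde KS$ satisfies $\|T\|\le3n$ and $\|T^{-1}\|\le4n\kappa$.

*Proof:* Use $G$, $H$, and $\gamma$ from (6). Let $E:=\hat K-\tilde K$ and $\hat G:=\hat K^{-1}$. Since $|E|\le\epsilon_2|\tilde K|$, inequality (6) gives $|(GE)^kG|\le8^{-k}H$. The Neumann series converges, and

$$|\hat G-G|\le H/7. \tag{17}$$

Put $r:=|\hat K|d$. This definition and Lemma III.6 give

$$|\hat K_{ij}|\le r_i/d_j,\qquad|\hat G_{ij}|\le2\kappa d_i/r_j.$$

Taking geometric means of the bounds for $(i,j)$ and $(j,i)$, we obtain

$$s_i|\tilde K_{ij}|s_j\le2,\qquad\min(|\hat G_{ij}|,|\hat G_{ji}|)\le2\kappa s_is_j.$$

The diagonal of (17) gives $\gamma_i^2\le\frac75|\hat G_{ii}|\le\frac{14}5\kappa s_i^2$. Because $G$ is symmetric, (17) then gives

$$\tfrac67|G_{ij}|\le2\kappa s_is_j+\tfrac17\gamma_i\gamma_j\le\tfrac{12}5\kappa s_is_j.$$

Thus the entries of $T$ and $T^{-1}$ have modulus at most $2$ and $3\kappa$, respectively. The norm bounds follow, with room for the rounding of $S$. ■

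*Lemma III.8:* Step 5 of the main algorithm takes $O(n\omega^2)$ operations and returns the number of negative eigenvalues of $\tilde K$.

*Proof:* Eliminating from the leaves of the tree decomposition gives at most $\omega$ nonzeros per pivot column, which proves the operation count.

The imaginary part of $T+\mathrm i\eta I$ is $\eta I$. Hence its principal submatrices have inverses of norm at most $1/\eta$, and its exact pivots satisfy $\operatorname{Im}p_k\ge\eta$ and $|p_k|\le\Gamma^{O(1)}$. With arguments taken in $(0,\pi)$,

$$\sum_k\arg p_k=\sum_k\arg(\lambda_k(T)+\mathrm i\eta). \tag{18}$$

Indeed, both sides are continuous for $\eta>0$, they agree modulo $2\pi$, and both tend to $n\pi/2$ as $\eta\to\infty$. By Lemma III.7, (18) is within $n\eta\Gamma<1/4$ of $\pi\nu_*$, where $\nu_*$ counts the negative eigenvalues of $T$.

The rounding argument of Lemma III.4 applies because of the bound on the principal inverses. The computed pivots are exact for a perturbation of norm $u\Gamma^{O(1)}$, so they differ from the exact pivots by $u\Gamma^{O(1)}$.

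The arguments of the computed partial products therefore increase in steps lying in $(0,\pi)$. They start at zero and end within $1/2$ of $\pi\nu_*$. The real part changes sign once for each odd multiple of $\pi/2$ that is passed, so $\nu=\nu_*$. Finally, $T$ and $\tilde K$ are congruent. ■

These lemmas combine to give the main result.

*Theorem III.1:* Let $K$ be a structurally nonsingular symmetric matrix of order $n\ge2$, given with a tree decomposition whose bags have size at most $\omega$. Let $b\in\mathbb R^n$ and $\epsilon\in(0,1/2]$. Run the algorithm with the $O(\log(n/\epsilon))$ significand bits specified in Section II-A and unrestricted exponents. With probability at least $1-\epsilon$, it uses $O(n\omega^4\log^2n)$ operations after symbolic analysis, stores $O(n\omega)$ numbers, and returns:

1. a vector $\hat x$ with
$$|b-K\hat x|\le\epsilon|K||\hat x|; \tag{19}$$
2. the inertia of a nonsingular symmetric matrix $\tilde K$ with $|\tilde K-K|\le\epsilon|K|$;
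3. a positive diagonal matrix $S$ for which $S\tilde KS$ has condition number $(n/\epsilon)^{O(1)}$.

*Proof:* Lemmas III.2 and III.3 hold together with probability at least $1-\epsilon$. Lemmas III.7 and III.8 give the last two statements.

Let $x:=\hat K^{-1}\hat b$. Lemmas III.5 and III.6 give $|\hat x-x|\le\Gamma^{-1}|x|$. We also have $|\hat K-K|\le3\epsilon_1|K|$ and $|b-\hat b|\le2\epsilon_2|\hat b|\le4\epsilon_1|K||x|$. Therefore

$$|b-K\hat x|\le|b-\hat b|+|\hat K-K||x|+|K||x-\hat x|\le8\epsilon_1|K||x|\le\epsilon|K||\hat x|.$$

A node with $q_t$ nodes in its subtree makes $O(\omega)$ calls to LS, each costing $O(q_t\omega^4\log n)$. By Lemma II.1, $\sum_tq_t=O((n/\omega)\log n)$. This gives the operation count. All calls can share one workspace of size $O(n\omega)$. ■

*Remark:* By [4], (19) is equivalent to $(K+E)\hat x=b$ for some $|E|\le\epsilon|K|$. This $E$ need not be symmetric or equal to $\tilde K-K$. The proof of (19) does not use symmetry. Taking $\tilde K=K$, it applies to every structurally nonsingular square matrix, given a tree decomposition for $|K|+|K|^T$.

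*Remark:* If no symmetric perturbation with $|E|\le\epsilon|K|$ makes $K$ singular, the returned inertia is exactly that of $K$. This follows from continuity of the eigenvalues along the segment from $K$ to $\tilde K$.

*Remark:* Suppose that the machine has $t$-bit significands with $t\ge\log_2n$, and take $\epsilon=2^{-t}$. Each significand used by the algorithm then occupies a constant number of words. A componentwise backward error of the order of the machine's own roundoff thus costs only a constant factor more.

## IV. Consequences and Examples

### A. Filter Line-Search Steps

The step in [1] solves

$$\begin{bmatrix}W&J^T\\J&-\delta I\end{bmatrix}\begin{pmatrix}\Delta x\\\Delta y\end{pmatrix}=-\begin{pmatrix}\nabla L\\c\end{pmatrix}. \tag{20}$$

Here $J$ is the Jacobian of the $m$ constraints $c$, and $W$ includes the barrier terms and any primal regularization. The parameter $\delta\ge0$ is the dual regularization, written $1/\delta_k^c$ in [1].

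*Corollary IV.1:* Suppose that the matrix in (20) is structurally nonsingular and has order $n$. Suppose also that the Schur complement pattern $|W|+|J|^T|J|$ has a given tree decomposition with bags of size at most $\omega$. With the precision, cost, and probability of Theorem III.1, the algorithm returns a step satisfying

$$\begin{aligned}|W\Delta x+J^T\Delta y+\nabla L|&\le\epsilon(|W||\Delta x|+|J|^T|\Delta y|),\\|J\Delta x-\delta\Delta y+c|&\le\epsilon(|J||\Delta x|+\delta|\Delta y|).\end{aligned}$$

If $\delta=0$, there are also a symmetric $\tilde W$ and a full row rank $\tilde J$, componentwise $\epsilon$-close to $W$ and $J$, such that $\nu=m$ exactly when $\tilde W$ is positive definite on the null space of $\tilde J$.

*Proof:* The variables of each constraint form a clique in the Schur pattern, so they lie in a common bag. Attach a copy of that bag with the multiplier added. This gives a decomposition for (20) with bags of size at most $\omega+1$. The two inequalities are then (19).

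For $\delta=0$, the matrix $\tilde K$ retains the zero block. Its nonsingularity implies that $\tilde J$ has full row rank. Its inertia is that of the reduced Hessian, together with $m$ positive and $m$ negative eigenvalues [22]. ■

None of the resource bounds depends on $\delta$, the barrier parameter, or the singular values of $J$.

For the HVAC model in [1], each zone contributes a flow, a slack, and a multiplier. These couple to the rest of the model only through the discharge temperature and one shared auxiliary variable. The remaining constraints fit in two further bags of size five. Thus (20) has bags of size at most five, and the cost is $O(n\log^2n)$ for any number of zones.

### B. An Unstable Recursion

Equilibrating the entries does not by itself give the scaling in Theorem III.1. Let $J\in\mathbb R^{m\times m}$ have ones on its diagonal and $-1$ on its first two subdiagonals. Take $W=0$ and $\delta=0$ in (20). All nonzeros have modulus one, so this matrix already meets the usual targets of max-norm and matching-based scaling.

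Every symmetric componentwise perturbation of at most 10% has $m$ positive and $m$ negative eigenvalues. However, the first column $\xi$ of the perturbed $J^{-1}$ is positive and satisfies

$$\xi_k\ge\tfrac9{11}(\xi_{k-1}+\xi_{k-2}).$$

The condition number is therefore $\Omega(1.4^m)$ for all these perturbations. A normwise error bound in this scaling can certify the inertia only with $\Omega(n)$ bits. Theorem III.1, with $\epsilon=1/n$ and $n\ge10$, returns the exact inertia with probability at least $1-1/n$ using $O(\log n)$ significand bits.

## V. Conclusion and Future Work

For structurally nonsingular KKT systems, logarithmic precision suffices to compute steps and inertia with small componentwise backward error, given randomization and an unrestricted exponent range. For bounded treewidth, the work after symbolic analysis is nearly linear and the storage is linear. The regularization level in the underlying factorizations depends only on $n$ and $\epsilon$.

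We have not implemented the algorithm, and the constant in its precision bound is too large for direct use in single precision. Its operation bound also exceeds that of sparse Cholesky by a factor $\omega^2\log^2n$. Reducing these overheads and removing the randomization are open problems. It also remains to obtain the step and the inertia from one common symmetric perturbation, and to analyze the outer filter iteration under componentwise errors.
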